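# On the Optimal Discretization of Decision-Dependent Probability Measures in Multistage Stochastic Decision Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The stability theory of Mänz and Vogel admits decision-dependent probability measures and costs which are merely measurable in the states. We determine how well such measures, assumed atomless, can be replaced by random measures with $N$ points per decision, chosen without knowledge of the costs. The criterion is the largest expected error of the optimal value over uniformly bounded costs which are the sum of a function of the states and a function of the decisions. For one stage and every family of measures, the smallest error is given, up to logarithmic factors, by the total variation entropy of the family, with one formula for equal weights and another for real weights. For $m$ stages, where the last decision selects one of $K$ uniformly separated measures with uniformly integrable densities, the smallest error with probability weights has the exact order $\min\{1,\sqrt{m\log K/N}\}$. The lower bounds hold for every dependence between the points of different decisions and stages.

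## 1 Introduction

A multistage decision problem is usually solved backwards in time. In a Markovian model, each step of the recursion has the form

$$\inf_{x}\Big(g(x)+\int f\,dP_x\Big). \tag{1}$$

Here $g$ is the immediate cost, $P_x$ is the distribution of the next state under the decision $x$, and $f$ is the optimal future cost. For computations, $P_x$ is replaced by a measure $Q_x$ with finitely many points. These points are typically drawn before $f$ is known.

Mänz and Vogel [11], extending Langen [10], give conditions under which approximations of the measures lead to convergent optimal values. Their Theorem 4 requires no continuity in the states. For integrands as in (1) with bounded $f$, it asks of the original measures only that $x\mapsto\int f\,dP_x$ be continuous. To verify their conditions they suggest, among other tools, semicontinuous densities and laws of large numbers for triangular arrays.

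We ask how far these qualitative statements can be made quantitative by the best possible array. There is much freedom, because the points for different decisions may be coupled and weighted in any way. Common random numbers, importance sampling and stratification are special cases.

Assume that the $P_x$ are atomless, that $|f|,|g|\le1$, and that each $Q_x$ has at most $N$ points. Let $H(\varepsilon)$ be the metric entropy of $\{P_x\}$ in total variation. We prove that the smallest worst-case expected error in (1) equals, up to powers of $\log N$,

$$N^{-1/2}+\sup_{0<\varepsilon\le2}\min\Big\{\varepsilon,\sqrt{\varepsilon^rH(\varepsilon)/N}\Big\},$$

with $r=1$ for equal weights and $r=2$ for real weights (Theorem 2). For a compact decision set and under the continuity condition of [11], a convergence rate valid for all bounded $f$ exists if and only if $x\mapsto P_x$ is continuous in total variation (Corollary 1).

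For $m$ stages with $K$ uniformly separated, uniformly integrable transition laws that depend only on the last decision, the error with probability weights has the exact order $\min\{1,\sqrt{m\log K/N}\}$ (Theorem 3). For the same costs and a decision-independent law it is at most $N^{-1/2}$.

Error bounds for particular sampling schemes are due to Rust [15], Kearns, Mansour and Ng [9] and Shapiro [16]. Pflug and Pichler [13] optimize the branching of quantized and sampled trees, for decision-independent measures and Lipschitz costs. Ng and Jordan [12] show that a badly chosen simulator can make common random numbers fail. Lower bounds for all methods are known for a single integral [2], for classes of integrands depending on state and parameter [7, 8], and for the worst Markovian model with unknown transition law [1, 9]. In our setting the transition law is fixed and completely known, and only the number of points per decision is limited. We know of no earlier lower bound in terms of the entropy of an arbitrary given law.

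The main difficulty is that the $Q_x$ need not inherit the distances between the $P_x$. Each $Q_x$ is singular to $P_x$, and accuracy is required for only one $f$ at a time. A method might therefore merge many decisions, choosing at random which ones. Lemma 1 shows that little can be gained in this way. It is proved by a potential increment argument, in the manner of weak regularity lemmas [6] and correlation rounding [14]; uniform convexity was used for related entropy comparisons in [5]. Testing with random signs goes back to Bakhvalov [2]. Our upper bounds use standard chaining, the multilevel idea of [8] and conditional sampling. Their purpose is to show that the lower bounds are sharp.

Section 2 introduces the model. Section 3 contains the entropy estimates. They are applied to one-stage problems in Section 4 and to multistage problems in Section 5.

## 2 Mathematical Model

The state space $\mathbb S$ and the decision space $\mathbb A$ are standard Borel spaces, and $(P_x)_{x\in\mathbb A}$ is a Borel probability kernel. *Throughout, every $P_x$ is atomless.* Let $\mathcal F$ be the set of Borel functions $f:\mathbb S\to[-1,1]$. We write $\nu f=\int f\,d\nu$ and $\|\nu\|=\sup_{f\in\mathcal F}\nu f$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

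**Definition 1.** *An $N$-point rule is a family*
$$Q_x=\sum_{i=1}^Nw_i(\omega,x)\,\delta_{\xi_i(\omega,x)},\qquad x\in\mathbb A,$$
*where $\omega$ ranges over a standard Borel probability space, and the real weights $w_i$ and the points $\xi_i$ are Borel functions. Every rule is said to be of type 2. It is of type 1 if all weights equal $1/N$. Put*
$$\operatorname{err}(Q)=\sup_{f\in\mathcal F}\mathbb E\sup_{x\in\mathbb A}|Q_xf-P_xf|,$$
*and let $e_{N,r}$ be the infimum of $\operatorname{err}(Q)$ over the $N$-point rules of type $r$.*

The inner supremum is universally measurable. A rule may depend on $(P_x)$ in any way and need not be unbiased.

Up to a factor 2, $\operatorname{err}(Q)$ is the error of the optimal value. Indeed, let $\Phi^P$ be the value (1) and $\Phi^Q$ the value with $Q$ in place of $P$. Then

$$\tfrac12\operatorname{err}(Q)\le\sup_{|f|,|g|\le1}\mathbb E|\Phi^Q-\Phi^P|\le\operatorname{err}(Q). \tag{2}$$

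The second inequality is immediate. For the first, put $g(x)=-P_xf$ and $d_x=Q_xf-P_xf$. The costs $(f,g)$ and $(-f,-g)$ give the errors $|\inf_xd_x|$ and $|\sup_xd_x|$, whose sum is at least $\sup_x|d_x|$.

**Definition 2.** *A set of decisions is $\varepsilon$-separated if $\|P_x-P_y\|\ge\varepsilon$ for any two distinct members. Let $K(\varepsilon)\le\infty$ be the supremum of the cardinalities of such sets, let $H(\varepsilon)=\log K(\varepsilon)$, and put*
$$\Gamma_{N,r}=N^{-1/2}+\sup_{0<\varepsilon\le2}\min\Big\{\varepsilon,\sqrt{\varepsilon^rH(\varepsilon)/N}\Big\}.$$

**Definition 3.** *Let $M\ge1$. An $(\varepsilon,M)$-family is a finite $\varepsilon$-separated set $A$ of $K\ge2$ decisions whose measures have densities $p_x$ with respect to some probability measure $\mu$, with*
$$\int(p_x-M)^+d\mu\le\varepsilon/256,\qquad x\in A.$$
*By $J$ we denote the smallest positive integer with $2^J\ge\log(8M/\varepsilon)$.*

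Thus $J\le C\log\log(8M/\varepsilon)$. Any $K\ge2$ decisions which are $\varepsilon$-separated form an $(\varepsilon,K)$-family: take for $\mu$ the average of their measures.

We also need random test functions. Fix an increasing sequence of finite Borel partitions of $\mathbb S$ which separates points. Let $f_n$ take independent fair signs on the cells of the $n$-th partition, independently of $\omega$. These functions have two properties.

**(T1)** On any given finite set of states, the values of $f_n$ are independent fair signs for all large $n$.

**(T2)** $\mathbb E\max_{x\in A}|P_xf_n|\to0$ for every finite set $A$.

For (T2), note that $\mathbb E(P_xf_n)^2$ is the probability that two independent draws from $P_x$ lie in the same cell. It decreases to the probability that they coincide, which is zero.

## 3 Entropy Estimates for Parametric Families of Measures

In this section an $(\varepsilon,M)$-family $A$ with $K$ elements is fixed. For a function $u$ on $A\times\mathbb S$ put
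$$\langle u\rangle=\frac1K\sum_{x\in A}\int u(x,s)\,d\mu(s).$$
For a partition $\mathcal B$ of $A$, let $u_{\mathcal B}(x,s)$ be the average of $u(y,s)$ over the $y$ in the cell of $x$. The number of cells is $|\mathcal B|$, and $\vee$ denotes the common refinement. With $p(x,s)=p_x(s)$, define
$$\Delta(\mathcal B)=\langle|p-p_{\mathcal B}|\rangle .$$

**Definition 4.** *A random partition $\pi$ of $A$ is $\zeta$-faithful if, for every $f\in\mathcal F$,*
$$\mathbb E\max\{P_xf-P_yf:\ x,y\text{ lie in the same cell of }\pi\}\le\zeta .$$

Faithfulness concerns one $f$ at a time. The following lemma turns it into an approximation in total variation.

**Lemma 1.** *Let $\eta>\varepsilon/8$ and $\Delta(\mathcal A)\le\eta$. Suppose that $\pi$ always has at most $B$ cells and is $\zeta$-faithful with $\zeta=\eta/(24J)$. Then there is a partition $\mathcal A'$ with*
$$\Delta(\mathcal A')\le\eta/2,\qquad|\mathcal A'|\le|\mathcal A|\,B^{1664J^2}.$$

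*Proof.* Put $v=p-p_{\mathcal A}$ and $T=832J$. For every refinement $\mathcal C$ of $\mathcal A$ we have $v-v_{\mathcal C}=p-p_{\mathcal C}$ and $\langle|v_{\mathcal C}|\rangle\le\eta$. Moreover,

$$\langle|v-\mathbb E\,v_{\mathcal C\vee\pi}|\rangle\le\zeta. \tag{3}$$

To see this, fix $x$ and let $f$ be the sign of $(v-\mathbb Ev_{\mathcal C\vee\pi})(x,\cdot)$. The $L^1(\mu)$-norm of this function is the expectation of an average of differences $P_xf-P_yf$, with $y$ in the $\pi$-cell of $x$.

*Step 1: a refinement.* Let $\mathcal B$ refine $\mathcal A$, let $R\ge1$, and let $z>0$ be an integrable function with $z=z_{\mathcal B}$. Put
$$\theta=e^Rz,\qquad X=\langle(|v|-\theta)^+\rangle .$$
At each $(x,s)$ define a convex $C^1$ function $\Psi$ on $\mathbb R$ by
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(t)=\frac{\mathbf 1\{|t|\le\theta\}}{z+|t|}.$$
Then $|\Psi'|\le\log(1+e^R)\le2R$. Hence the potential $\langle\Psi(v_{\mathcal C})\rangle$ lies in $[0,2R\eta]$ for every refinement $\mathcal C$ of $\mathcal B$.

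Start with $\mathcal C=\mathcal B$. As long as refinement by some possible value of $\pi$ raises the potential by more than $2R\eta/T$, carry out this refinement. The procedure ends with a deterministic $\mathcal C$ satisfying $|\mathcal C|\le|\mathcal B|B^T$. Put
$$a=v_{\mathcal C},\qquad b=v_{\mathcal C\vee\pi},\qquad D=\Psi(b)-\Psi(a)-\Psi'(a)(b-a)\ge0.$$
The function $\Psi'(a)$ is bounded and constant in $x$ on the cells of $\mathcal C$, and $b_{\mathcal C}=a$. So the linear term integrates to zero, and $\langle D\rangle\le2R\eta/T$ for every possible value of $\pi$.

*Step 2: two inequalities.* Let $\tilde a,\tilde b$ be the projections of $a,b$ onto $[-\theta,\theta]$. Since $\theta=\theta_{\mathcal B}$, Jensen's inequality gives $\langle|a-\tilde a|\rangle\le X$ and $\langle|b-\tilde b|\rangle\le X$. For $\lambda>0$ put $z'=z+|a|$ and $\tau=(e^\lambda-1)z'$. We claim that

$$|\tilde b-\tilde a|\le\tau+D/\lambda. \tag{4}$$

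Indeed, $D$ is the integral of $|b-t|\Psi''(t)$ over the segment between $a$ and $b$. If $|\tilde b-\tilde a|>\tau$, keep only the piece of length $\tau$ which starts at $\tilde a$ and points towards $\tilde b$. This yields
$$D\ge(|\tilde b-\tilde a|-\tau)\int_0^\tau\frac{dt}{z'+t}=\lambda(|\tilde b-\tilde a|-\tau),$$
which proves (4). It follows that
$$|b|\le e^\lambda z'+D/\lambda+|b-\tilde b|,\qquad|b-a|\le\tau+D/\lambda+|a-\tilde a|+|b-\tilde b|.$$
The functions $a$ and $z'$ do not depend on $\pi$. Taking expectations and using (3), we obtain

$$\langle(|v|-e^\lambda z')^+\rangle\le X+\zeta+\frac{2R\eta}{T\lambda}, \tag{5}$$

$$\Delta(\mathcal C)=\langle|v-a|\rangle\le2X+\zeta+\frac{2R\eta}{T\lambda}+(e^\lambda-1)\langle z'\rangle. \tag{6}$$

Also $z'=z'_{\mathcal C}$ and $\langle z'\rangle\le\langle z\rangle+\eta$.

*Step 3: iteration.* Begin with $\mathcal B=\mathcal A$, $z=\eta$ and $R=2^J$. Then $\theta\ge M$. Because $|v|\le\max\{p,p_{\mathcal A}\}$, Definition 3 and Jensen's inequality give $X\le\varepsilon/128\le\eta/16$.

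Apply Step 1 and (5) with $\lambda=R/2$, and replace $(\mathcal B,z,R)$ by $(\mathcal C,z',R/2)$. After $J$ such rounds,
$$R=1,\qquad\langle z\rangle\le(J+1)\eta,\qquad X\le\eta/16+J(\zeta+4\eta/T).$$
Apply Step 1 once more and use (6) with $\lambda=1/(48J)$. Since $e^\lambda-1\le2\lambda$ and $\langle z'\rangle\le3J\eta$,
$$\Delta(\mathcal C)\le\frac\eta8+3J\zeta+\frac{104J\eta}{T}+\frac\eta8=\frac\eta2 .$$
At most $(J+1)T\le1664J^2$ refinements have been made. □

For a family $q=(q_x)_{x\in A}$ of finitely supported signed measures, define the *width*
$$\operatorname{wd}(q)=\mathbb E_\sigma\max_{x\in A}\sum_s\sigma(s)\,q_x(\{s\})\ \ge0,$$
where the $\sigma(s)$ are independent fair signs.

We use two known results. For a bounded set $V\subset\mathbb R^n$, let $b(V)$ and $\gamma(V)$ be the expected supremum of $\sum_it_iZ_i$ over $t\in V$, where the $Z_i$ are independent fair signs and independent standard Gaussian variables, respectively.

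- Bednorz and Latała [3, Theorem 1.1]: there are $V_1,V_2$ with $V\subset V_1+V_2$, $\sup_{t\in V_1}\|t\|_1\le L\,b(V)$ and $\gamma(V_2)\le L\,b(V)$. Here $L$ is an absolute constant.
- Sudakov's inequality [4, Chapter 13]: for $\rho>0$, the set $V$ can be split into at most $\exp(C\gamma(V)^2/\rho^2)$ sets of Euclidean diameter at most $\rho$.

**Lemma 2.** *Let $q$ be a realization of an $N$-point rule of type $r$. Let $\operatorname{wd}(q)\le\beta$ and $\zeta\ge16L\beta>0$. Then $A$ has a partition into at most $\exp(CN\beta^2/\zeta^r)$ cells such that $\|q_x-q_y\|\le\zeta/2$ within each cell.*

*Proof.* Regard the $q_x$ as vectors indexed by the union of their supports. The two results just quoted give a partition into at most $\exp(C\beta^2/\rho^2)$ cells with the following property. For $x,y$ in one cell, $u=q_x-q_y$ is a sum $u_1+u_2$ with $\|u_1\|_1\le2L\beta$ and $\|u_2\|_2\le\rho$. If $u$ has $n$ nonzero coordinates, summing over them gives
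$$\|u\|_1\le\zeta/8+\rho\sqrt n .$$
For $r=2$, use $n\le2N$ and take $\rho=\zeta/(4\sqrt{2N})$.

For $r=1$, the coordinates of $u$ are multiples of $1/N$, so $n\le N\|u\|_1$. Hence $\rho\sqrt n\le\|u\|_1/2+N\rho^2/2$, and so $\|u\|_1\le\zeta/4+N\rho^2$. Take $\rho^2=\zeta/(4N)$. □

Together, the two lemmas show that an accurate rule must have a large width.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. Let $Q$ be an $N$-point rule of type $r$ on $A$ such that, for all $f\in\mathcal F$,*

$$\mathbb E\max_{x,y\in A}\big[(Q_xf-P_xf)-(Q_yf-P_yf)\big]\le2c_0\varepsilon/J. \tag{7}$$

*Then, with probability at least $1/2$,*
$$\operatorname{wd}(Q)>\beta_r:=c_0J^{-2}\min\Big\{\varepsilon,\sqrt{\varepsilon^r\log K/N}\Big\}.$$

*Proof.* Suppose not, and condition on the event $\operatorname{wd}(Q)\le\beta_r$. The random variable in (7) is nonnegative, so its conditional expectation is at most $4c_0\varepsilon/J$.

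Consider those numbers $\eta_i=2^{1-i}$, $i\ge0$, which exceed $\varepsilon/8$, and put $\zeta_i=\eta_i/(24J)>\varepsilon/(192J)$. If $c_0$ is small enough, then $\zeta_i\ge16L\beta_r$ and $4c_0\varepsilon/J\le\zeta_i/2$. Let $\pi_i$ be the first partition of $A$, in a fixed enumeration, with the properties in Lemma 2 for $\beta_r$ and $\zeta_i$. For $x,y$ in one cell,
$$P_xf-P_yf\le\zeta_i/2+(Q_yf-P_yf)-(Q_xf-P_xf).$$
Thus $\pi_i$ is $\zeta_i$-faithful under the conditional law.

The trivial partition has $\Delta\le2=\eta_0$. Successive applications of Lemma 1 yield a partition $\mathcal A$ with $\Delta(\mathcal A)\le\varepsilon/8$ and
$$\log|\mathcal A|\le CJ^2\sum_i\frac{N\beta_r^2}{\zeta_i^r}\le\frac{CJ^4N\beta_r^2}{\varepsilon^r}\le Cc_0^2\log K.$$

By Markov's inequality, at least $3K/4$ of the densities $p_x$ have $L^1$-distance less than $\varepsilon/2$ from their cell average. By separation, no two of them share a cell. Hence $|\mathcal A|\ge3K/4\ge\sqrt K$. For small $c_0$ this is a contradiction. □

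## 4 Discretization of One-Stage Problems

We first treat a single scale $\varepsilon$.

**Theorem 1.** *If $\mathbb A$ contains an $(\varepsilon,M)$-family with $K$ elements, then, for $r=1,2$ and all $N$,*
$$e_{N,r}\ge cJ^{-2}\min\Big\{\varepsilon,\sqrt{\varepsilon^r\log K/N}\Big\}.$$

*Proof.* Let $A$ be the family and $Q$ a rule of type $r$. We may assume $\operatorname{err}(Q)\le c_0\varepsilon/J$, so that the restriction of $Q$ to $A$ satisfies (7).

For fixed $\omega$, the average of $\max_{x\in A}Q_xf_n$ over the signs is nonnegative. By (T1), it equals the width of this restriction for large $n$. Lemma 3, Fatou's lemma and (T2) give
$$\beta_r/2\le\liminf_n\mathbb E\max_{x\in A}Q_xf_n\le\operatorname{err}(Q).\qquad\square$$

**Theorem 2.** *For every atomless kernel $(P_x)$, all $N\ge2$ and $r=1,2$,*
$$\frac{c\,\Gamma_{N,r}}{(\log N)^2}\le e_{N,r}\le C(\log N)^{(r+1)/2}\,\Gamma_{N,r}.$$

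*Proof. Lower bound.* Fix a rule $Q$ and a decision $x$. By (T1), (T2), Fatou's lemma and Khinchin's inequality,
$$\operatorname{err}(Q)\ge c\,\mathbb E\Big(\sum_sQ_x(\{s\})^2\Big)^{1/2}\ge\frac{c\,\mathbb E|Q_x1|}{\sqrt N}\ge\frac{c\,(1-\operatorname{err}(Q))}{\sqrt N}.$$
Thus $e_{N,r}\ge cN^{-1/2}$. This also covers the scales $\varepsilon\le N^{-1/2}$.

Now let $N^{-1/2}<\varepsilon\le2$ and $K(\varepsilon)\ge2$. Choose $K=\min\{K(\varepsilon),\lceil e^{2N}\rceil\}$ decisions which are $\varepsilon$-separated. They form an $(\varepsilon,K)$-family with $J\le C\log N$. Since $2\varepsilon^r\ge\varepsilon^2$, replacing $H(\varepsilon)$ by $\log K$ does not change the minimum in Definition 2. Apply Theorem 1.

*Upper bound.* Write $\Gamma=\Gamma_{N,r}$. Every rule of type 1 has error at most 2, so we may assume $\Gamma<1/2$. Then $N\ge5$. Put $\varepsilon_l=2^{2-l}$, and let $\ell$ be the largest index with $\varepsilon_\ell>\Gamma$. Then
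$$\varepsilon_\ell\le2\Gamma,\qquad\ell+1\le3+\tfrac12\log_2N\le N.$$

Let $V_0=\{x_0\}$ be a single decision. For $1\le l\le\ell$ we have $\varepsilon_l>\Gamma$, so Definition 2 implies $\varepsilon_l^rH(\varepsilon_l)\le N\Gamma^2$. Let $V_l$ be a maximal $\varepsilon_l$-separated set and put $h_l=\log(2|V_l|)$. As $N\Gamma^2\ge1$,

$$\varepsilon_l^rh_l\le4N\Gamma^2. \tag{8}$$

Give each $a\in V_l$ a parent $a'\in V_{l-1}$ with $\|P_a-P_{a'}\|\le2\varepsilon_l$. This makes the disjoint union of the $V_l$ a tree. Assign to each $x\in\mathbb A$ the first element of $V_\ell$ within distance $\varepsilon_\ell$. This assignment is Borel and causes an error of at most $2\Gamma$. So it suffices to construct a rule on $V_\ell$. We use the maximal inequalities that follow from the bounds of Bernstein and Hoeffding [4, Chapter 2].

Let $r=1$. Glue maximal couplings along the edges of the tree. This gives random states $\xi_a\sim P_a$ with $\Pr(\xi_a\ne\xi_{a'})\le\varepsilon_l$ for $a\in V_l$. Take $N$ independent copies of the whole family, and let $Q_a$ be the empirical measure of the copies of $\xi_a$. The variables $f(\xi_a)-f(\xi_{a'})$ are bounded by 2 and have second moment at most $4\varepsilon_l$. By (8) and $\varepsilon_l>\Gamma$,
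$$\mathbb E\max_{a\in V_l}|(Q_a-Q_{a'})f-(P_a-P_{a'})f|\le C\Big(\sqrt{\frac{\varepsilon_lh_l}N}+\frac{h_l}N\Big)\le C\Gamma.$$
The error at the root is at most $N^{-1/2}$. Summation over the levels proves the assertion.

Let $r=2$, and put $n=\lfloor N/(\ell+1)\rfloor$. Let $\nu_a=P_a-P_{a'}$, and let $\nu_a=P_{x_0}$ at the root. If $\nu_a\neq0$, draw $n$ independent points from $|\nu_a|/\|\nu_a\|$. Give them the weights $\pm\|\nu_a\|/n$ according to the sign of $d\nu_a/d|\nu_a|$. Call the resulting measure $\hat\nu_a$, with $\hat\nu_a=0$ if $\nu_a=0$. By (8),
$$\mathbb E\max_{a\in V_l}|\hat\nu_af-\nu_af|\le C\varepsilon_l\sqrt{h_l/n}\le C\Gamma\sqrt{\ell+1}.$$
The last bound also holds at the root. For $a\in V_\ell$, let $Q_a$ be the sum of the estimates along the path from the root to $a$. It has at most $N$ points, and summation over the levels completes the proof. □

For example, if $H(\varepsilon)$ has the order $\varepsilon^{-\alpha}$ as $\varepsilon\to0$, then, up to logarithmic factors,
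$$e_{N,1}\approx N^{-1/\max\{2,\alpha+1\}},\qquad e_{N,2}\approx N^{-1/\max\{2,\alpha\}}.$$
So real weights improve the exponent exactly when $\alpha>1$.

We return to the assumptions of [11]. Condition (iii) of Theorem 4 there, imposed on the original measures and all integrands $f\in\mathcal F$, says that $x\mapsto P_xf$ is continuous for each $f$. We call this *setwise continuity*. For a sequence of $N$-point rules $Q^N$, put
$$R_N(f)=\mathbb E\sup_x|Q^N_xf-P_xf|.$$

**Corollary 1.** *Let $\mathbb A$ be a compact metric space and let the atomless kernel $(P_x)$ be setwise continuous.*

*(i) There are rules of type 1 with $R_N(f)\to0$ for every $f\in\mathcal F$. If the kernel is continuous in total variation, the convergence is uniform in $f$.*

*(ii) If the kernel is not continuous in total variation, then $\inf_Ne_{N,2}>0$. Moreover, for any rules $Q^N$ and any positive numbers $\rho_N\to0$, some $f\in\mathcal F$ satisfies $\limsup_NR_N(f)/\rho_N=\infty$.*

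*Proof.* (i) Choose nets of $\mathbb A$ with at most $N$ points whose mesh tends to zero. Round each decision to the net, and draw $N$ independent states for each net point. The sampling error is at most $C\sqrt{\log(2N)/N}$. The rounding error tends to zero by uniform continuity of $x\mapsto P_xf$. Under continuity in total variation it does so uniformly in $f$.

(ii) There are $x_j\to x$ with $\inf_j\|P_{x_j}-P_x\|>0$. No subsequence of $(P_{x_j})$ converges in norm, since its limit would be $P_x$. Passing to a subsequence, we may therefore assume that the $x_j$ are $\varepsilon$-separated for some $\varepsilon>0$. By the Vitali–Hahn–Saks theorem, their densities with respect to $\sum_j2^{-j}P_{x_j}$ are uniformly integrable. Hence, for one fixed $M$, there are $(\varepsilon,M)$-families of every size. Theorem 1 gives $e_{N,2}\ge c\varepsilon/J^2$ for all $N$.

On the Banach space of bounded Borel functions, the $R_N$ are seminorms with values in $[0,\infty]$. They are lower semicontinuous by Fatou's lemma. If $R_N(f)=O(\rho_N)$ held for every $f$, the closed sets
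$$\{f:\ R_N(f)\le n\rho_N\text{ for all }N\ge n\},\qquad n=1,2,\dots,$$
would cover the space. By Baire's theorem one of them would contain a ball. Then $\operatorname{err}(Q^N)=O(\rho_N)$, a contradiction. □

Densities which are lower semicontinuous in the decision give continuity in total variation, by Scheffé's argument. This sufficient condition from [11] therefore always permits a rate, whereas setwise continuity does not.

An example for (ii) is $\mathbb A=\{0,1,\frac12,\frac13,\dots\}$ and $\mathbb S=[0,1]$, with $P_0$ uniform and $P_{1/j}$ of density $1+\sin(2\pi js)$. Any $K\ge2$ of the decisions $1/j$ form a $(\frac12,2)$-family.

## 5 Discretization of Multistage Problems

We consider the following case of the model in [11]. The initial state $s_1$ is fixed. At each stage $k=1,\dots,m$ a decision $x_k$ is chosen from an $(\varepsilon,M)$-family $A$ with $K$ elements, given the history $h_k=(s_1,x_1,\dots,s_k)$. The next state $s_{k+1}$ has the law $P_{x_k}$. The total costs are

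$$F(s_2,\dots,s_{m+1})+G(x_1,\dots,x_m),\qquad|F|,|G|\le1, \tag{9}$$

where $F$ is Borel.

An *$N$-point model* replaces the transition laws by random probability measures $Q_{k,h_k,x_k}$ with at most $N$ points. Points and weights are Borel functions of $(\omega,h_k,x_k)$. Any dependence between decisions, histories and stages is allowed.

Let $\Phi^P$ and $\Phi^Q$ be the optimal values of the original and the approximate problem. Put
$$E_{m,N}=\inf_Q\ \sup_{F,G}\ \mathbb E|\Phi^Q-\Phi^P|,$$
where the infimum runs over all $N$-point models.

**Theorem 3.** *For every $(\varepsilon,M)$-family of $K$ atomless laws and all $m,N\ge1$,*
$$\frac{c\,\varepsilon}{J^2}\min\Big\{1,\sqrt{\frac{m\log K}N}\Big\}\le E_{m,N}\le C\min\Big\{1,\sqrt{\frac{m\log K}N}\Big\}.$$

*Proof.* The class (9) is closed under a change of sign. We may therefore regard (9) as a reward and let $\Phi$ denote maximal values.

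*Lower bound.* Fix an $N$-point model and put $E=\sup_{F,G}\mathbb E|\Phi^Q-\Phi^P|$. We may assume $E\le c_0\varepsilon/J$, and in particular $E\le1/8$.

For fixed $\omega$, only finitely many states can be reached in the approximate model. Attach an independent fair sign $\sigma_k(s)$ to each stage $k$ and each such state $s$. Now run the approximate model as follows. At the history $h_k$, put $q^k_x=Q_{k,h_k,x}$ and let $x_k$ be the first maximizer of
$$\sum_s\sigma_k(s)\,q^k_x(\{s\}).$$
Draw $s_{k+1}$ from $q^k_{x_k}$, and put $Y_k=\sigma_k(s_{k+1})$. The signs $\sigma_k$ are not used before stage $k$. Hence

$$\mathbb E[Y_k\mid\omega,h_k,Y_1,\dots,Y_{k-1}]=\operatorname{wd}(q^k)\ge0. \tag{10}$$

On the probability space of this experiment, $q^k$ is an $N$-point rule. We verify (7) for it. Given $f\in\mathcal F$, take $F=f(s_{k+1})$ and $G=-P_{x_k}f$. Then $\Phi^P=0$. In the approximate model, follow the above strategy before stage $k$, and at stage $k$ maximize $q^k_xf-P_xf$. For fixed $\omega$ and fixed signs, this is an admissible strategy. Therefore
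$$\mathbb E\max_x(q^k_xf-P_xf)\le\mathbb E\,\Phi^Q\le E.$$
Adding the same inequality for $-f$ gives (7). By Lemma 3,

$$\Pr(\operatorname{wd}(q^k)>\beta_2)\ge1/2,\qquad k=1,\dots,m. \tag{11}$$

Next, let $U$ be a vector of $m$ independent fair signs. We claim that

$$\mathbb E\varphi(Y)\le\mathbb E\varphi(U)+E\qquad\text{for all }\varphi:\{-1,1\}^m\to[-1,1]. \tag{12}$$

Take independent copies $f_{1,n},\dots,f_{m,n}$ of $f_n$, and put
$$F_n=\varphi\big(f_{1,n}(s_2),\dots,f_{m,n}(s_{m+1})\big),\qquad G=0.$$
Under any strategy in the original model, the conditional mean of the $k$-th argument given the past is at most $\max_x|P_xf_{k,n}|$ in absolute value. Replacing the arguments by fair signs, from the last to the first, shows that
$$\Phi^P(F_n)\le\mathbb E\varphi(U)+\sum_k\max_x|P_xf_{k,n}|.$$
By (T2), the expectation of the sum tends to zero. On the other hand, fix $\omega$. For large $n$, by (T1), the $f_{k,n}$ can serve as the signs $\sigma_k$. The average of $\Phi^Q(F_n)$ over these functions is then at least $\mathbb E[\varphi(Y)\mid\omega]$. Fatou's lemma gives (12).

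For $y\in\{-1,1\}^m$, let $\tau(y)$ be the first $k$ with $|y_1+\dots+y_k|\ge4\sqrt m$, and let $\tau(y)=m$ if there is none. Kolmogorov's inequality gives $\Pr(\tau(U)<m)\le1/16$. By (12), $\Pr(\tau(Y)<m)\le1/4$.

Now apply (12) to
$$\varphi(y)=\frac1{5\sqrt m}\sum_{k\le\tau(y)}y_k .$$
We have $|\varphi|\le1$ and $\mathbb E\varphi(U)=0$. With (10) and (11) we obtain
$$E\ge\frac1{5\sqrt m}\sum_{k=1}^m\mathbb E\big[\operatorname{wd}(q^k)\,\mathbf 1\{\tau(Y)\ge k\}\big]\ge\frac{\sqrt m\,\beta_2}{20}.$$
This proves the lower bound.

*Upper bound.* Use conditional sampling: at each node and for each decision $x$, draw $N$ new independent states from $P_x$ and give them equal weights. Almost surely all drawn states are distinct, so nodes can be identified with histories. At all other histories put $Q=\delta_{s_1}$.

Let $Z$ be the reward (9) and let $\lambda>0$. Let $\hat V(h)$ be the optimal value of a tree sampled from the history $h$ onwards. Let $W(h)$ be the optimal value at $h$ of the original model with reward $e^{\lambda Z}$. If $j$ decisions remain, then
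$$\mathbb Ee^{\lambda\hat V(h)}\le K^{j/N}W(h).$$
This is clear for $j=0$. For the induction step, Jensen's inequality and the independence of the $N$ subtrees belonging to one decision give
$$\mathbb Ee^{\lambda\hat V(h)}\le\big(\mathbb Ee^{\lambda N\hat V(h)}\big)^{1/N}\le\Big(\sum_{x\in A}\Big(\int\mathbb Ee^{\lambda\hat V(h,x,s)}dP_x(s)\Big)^N\Big)^{1/N}\le K^{j/N}W(h).$$
Since $|Z|\le2$, Hoeffding's lemma gives $W(s_1)\le\exp(\lambda\Phi^P+2\lambda^2)$. With $\lambda=\sqrt{m\log K/N}$ it follows that $\mathbb E(\Phi^Q-\Phi^P)\le3\lambda$.

Finally, evaluate an optimal strategy of the original model on the tree. The result is at most $\Phi^Q$. It is an average of $N$ independent variables with mean $\Phi^P$ which are bounded by 2. Hence $\mathbb E(\Phi^P-\Phi^Q)^+\le2N^{-1/2}$, and
$$\mathbb E|\Phi^Q-\Phi^P|\le3\lambda+4N^{-1/2}\le C\lambda .$$
The error also never exceeds 4. □

For fixed $\varepsilon$ and $M$, a sufficiently small error $\delta$ thus requires of the order of $m\log K/\delta^2$ successors per node and decision. No coupling or choice of probability weights improves on conditional sampling by more than a constant factor. If the transition law does not depend on the decision, one tree can serve for all decisions, and the error for the costs (9) is at most $N^{-1/2}$. The factor $\sqrt{m\log K}$ is therefore due entirely to the decision dependence.

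Two questions remain open. We do not know whether the logarithmic factors in Theorem 2 and the factor $J^{-2}$ can be removed. Also, for one-stage rules with general probability weights we only know that the optimal error lies between $e_{N,2}$ and $e_{N,1}$. Its exact order is settled here in the setting of Theorem 3, with $\varepsilon$ and $M$ fixed.

## References

1. M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Mach. Learn. 91: 325–349, 2013.
2. N.S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: J. Complexity 31: 502–516, 2015.
3. W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. Ann. of Math. 180: 1167–1203, 2014.
4. S. Boucheron, G. Lugosi, and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
5. J. Bourgain, A. Pajor, S.J. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. Lecture Notes in Math. 1376: 50–63, 1989.
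6. A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica 19: 175–220, 1999.
7. S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.
8. S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity 15: 317–341, 1999.
9. M. Kearns, Y. Mansour, and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. 49: 193–208, 2002.
10. H.-J. Langen. Convergence of dynamic programming models. Math. Oper. Res. 6: 493–512, 1981.
11. A. Mänz and S. Vogel. On stability of multistage stochastic decision problems. In: Recent Advances in Optimization, Lecture Notes in Econom. and Math. Systems 563. Springer, 2006.
12. A.Y. Ng and M.I. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. Proc. UAI: 406–415, 2000.
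13. G.Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.
14. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc. SODA: 373–387, 2012.
15. J. Rust. Using randomization to break the curse of dimensionality. Econometrica 65: 487–516, 1997.
16. A. Shapiro. On complexity of multistage stochastic programs. Oper. Res. Lett. 34: 1–8, 2006.
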